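# More Human than Human: When Can Generated Dialogue Win on Every Test?

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEATHER framework measures human-likeness by test divergence: the expected gap between the scores that a test gives to a human dialogue and a generated dialogue in the same context. A single known test is easy to exploit. We ask whether one generator can have lower test divergence than a second human on all tests at once. For finitely many contexts and long-tailed human dialogue, we answer the question exactly. A data-shift harms no test if and only if it adds a positive semidefinite linear combination of the human conditional distributions, and every such shift has zero energy. The largest gain on one test that costs nothing on the others equals the smallest bias of a nonnegative estimator of squared distance between contexts. Without either assumption, we prove a sharp converse to the LEATHER adaptation bound, in which energy bounds the worst-case harm from below. In the *GuessWhat?!* game, humans cannot be outperformed when answers are always correct, but they can be when every answer has some chance of being wrong.

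## 1 Introduction

Two people who discuss the same image rarely produce the same dialogue. So even a perfect imitation of human behavior differs from a human reference, and a system may come closer to the reference than another person would. For one fixed test this is familiar: the system should aim at the median score, whatever the cost to diversity. The usual response is to add more tests, in the hope that a system which exploits one will be caught by another.

The LEATHER framework of Sicilia and Alikhani (2022) lets us examine this hope. It admits arbitrary test functions, including human judgments that the learner cannot access. It also supplies a statistic, the discrete energy distance, for predicting changes in test divergence without running the tests.

*We determine when a generator can outperform humans on the whole class of tests, what such a generator must look like, and how much it can gain.* Our contributions are the following.

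1. In Section 3, we formalize the question and give an example in which a generator wins on every test that responds to context.
2. In Section 4, we study data-shifts that harm no test. We prove a sharp lower bound on harm in terms of energy. We then identify all harmless shifts and show that the description is stable.
3. In Section 5, we give an exact formula for the possible gain over humans and a criterion for when they can be beaten. We apply the theory to *GuessWhat?!*.

Proofs are in Appendix B.

## 2 Related Works

**Learning Theory for Dialogue.** Sicilia and Alikhani (2022) bound the increase in test divergence by a multiple of the square root of the energy, plus test-dependent terms. Their bound follows the tradition of Ben-David et al. (2010). Sicilia and Alikhani (2023) use test divergence to guarantee equity and give a sample bound for finite model classes. These results are upper bounds for a given test. We give a lower bound in terms of energy, and a necessary and sufficient condition for no test to deteriorate.

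**Improving on the True Distribution.** A score that is linear in the predicted distribution is optimized by point masses, so it cannot be strictly proper (see Gneiting and Raftery, 2007). Under a metric loss, sampling from the true conditional distribution loses at most a factor of two, as in Cover and Hart (1967). Closest to our question is the perception–distortion tradeoff (Blau and Michaeli, 2018), solved for squared error by Freirich et al. (2021) and reduced to linear programming for finite alphabets by Freirich et al. (2024). Those works fix one loss and constrain the output marginal. We require improvement under all tests simultaneously, and preservation of the marginal becomes a conclusion. Our term *guidance* comes from Ho and Salimans (2021), who extrapolate log-densities. The shifts here extrapolate the probabilities themselves.

**Technical Sources.** The reduction to binary tests is the standard cut decomposition (Deza and Laurent, 1997). Our rounding lemma is a relative of Lyapunov's convexity theorem and its versions for measures with atoms (Elton and Hill, 1987; van Mill and Ran, 1996). Each of its steps is a balanced sampling step in the manner of Deville and Tillé (2004). Dialogues that reveal their context play the role of anchor words (Arora et al., 2012). Truthful question-answering is an instance of coarsening at random (Heitjan and Rubin, 1991).

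## 3 Theory with Examples

### 3.1 The *GuessWhat?!* Game

In *GuessWhat?!* (De Vries et al., 2017), an answer-player knows a secret object in an image. A question-player tries to find it with at most $n$ yes/no questions. We fix the image, so the context $c$ is the object. Since the question-player cannot see $c$, the probability of a dialogue $x$ factors as

$$g_c(x)=\nu(x)\,\alpha_c(x). \tag{1}$$

Here $\nu(x)$ is the product of the probabilities of the question-player's choices, including the choice to stop. Likewise, $\alpha_c(x)$ is the product of the probabilities of the answers.

### 3.2 Terminology

**Environments.** Let $\mathcal D$ be a countable set of dialogues and let $C\sim\mu$ be a random context. An *environment* assigns a distribution on $\mathcal D$ to each context. The human environment $\mathsf H$ uses $g_c$, a source $\mathsf S$ uses $q_c$, and a target $\mathsf T$ uses $p_c$. Bars denote marginals, as in $\bar g=\mathbf E[g_C]$. We write $g_c(f)=\sum_x g_c(x)f(x)$ and $\Delta_c=p_c-q_c$.

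**Test Divergence.** A *test* is a measurable function $h:\mathcal D\times\mathcal U\to[0,1]$. Given $C$, draw $D\sim g_C$ and $\hat D\sim p_C$ independently. The test divergence is

$$\mathbf{TD}_{\mathsf T}(h)=\mathbf E\,|h(D,U)-h(\hat D,U)|.$$

Throughout, the test's randomness $U$ is independent of $(C,D,\hat D)$. If tests are shown part of the context, such as the image, our results apply separately to each value of that part. For $B\subseteq\mathcal D$, we write $\mathbf{TD}(B)$ for the divergence of the indicator of $B$.

**Energy.** A *coarsening* is a map $\pi$ on $\mathcal D$ with finite range. Expanding the definition in Sicilia and Alikhani (2022), the energy between independent source and target dialogues is

$$\varepsilon_\pi=\sum_{j}\big(\bar p(\pi^{-1}(j))-\bar q(\pi^{-1}(j))\big)^2.$$

**Informative Tests.** Put $B_{u,t}=\{x:h(x,u)>t\}$ and

$$\rho_h(c,c')=\mathbf E\int_0^1\big(g_c(B_{U,t})-g_{c'}(B_{U,t})\big)^2\,dt.$$

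For a deterministic test, this is half the classical energy distance (Székely and Rizzo, 2013) between the human scores in contexts $c$ and $c'$. We call $h$ *informative* if $\rho_h$ is not identically zero.

**Definition 3.1.** The *harm* of a shift is

$$\mathbf{Harm}(\mathsf S,\mathsf T)=\sup_h\big[\mathbf{TD}_{\mathsf T}(h)-\mathbf{TD}_{\mathsf S}(h)\big]\ge 0.$$

The shift is *harmless* if its harm is zero. The environment $\mathsf T$ *beats humans* if the shift from $\mathsf H$ to $\mathsf T$ is harmless and $\mathbf{TD}_{\mathsf T}(h)<\mathbf{TD}_{\mathsf H}(h)$ for every informative $h$.

### 3.3 A Generator That Beats Humans

**Example (*GuessWhat?!*).** Let the object be uniform on $\{0,1\}^n$. The question-player asks about each attribute once, with wording independent of everything else. The human answer-player errs independently with probability $\eta\in(0,1/2)$ on each question. Let $\mathsf T$ replace this player by one who never errs.

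Fix $B\subseteq\mathcal D$. Let $f(a)$ be the probability, over the wording, that a dialogue with answers $a$ lies in $B$. With $\lambda=1-2\eta$, the Fourier formula for noise stability (O'Donnell, 2014) gives

$$\mathbf{TD}_{\mathsf T}(B)=2\mathbf E f-2\sum_{I\subseteq[n]}\lambda^{|I|}\hat f(I)^2,\qquad \mathbf{TD}_{\mathsf H}(B)=2\mathbf E f-2\sum_{I\subseteq[n]}\lambda^{2|I|}\hat f(I)^2 .$$

Every test is an average of binary tests (Lemma B.1), so $\mathsf T$ beats humans. The answers are uniform in both environments, so the energy is zero under every coarsening.

The gain can be large. If $B$ depends only on the answers, then $\mathbf Ef=\sum_I\hat f(I)^2$. Hence $\mathbf{TD}_{\mathsf T}(h)\le\mathbf{TD}_{\mathsf H}(h)/(1+\lambda^n)$ for every test of the answers. As $\eta\to0$, this approaches a factor of two, the most that the triangle inequality permits.

## 4 Harmless Data-Shift

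### 4.1 A Converse Adaptation Bound

The zero energy in the example is no accident. Our first result holds for any space of contexts. Let $\tau$ be the total variation distance between $\bar p$ and $\bar q$. Let $\kappa=\Pr(\hat D=D)$ be the probability that the target reproduces the reference dialogue verbatim.

**Theorem 4.1.** *Let $b=1$ in general, and let $b=1/8$ if $\mathsf S=\mathsf H$. For every coarsening $\pi$,*

$$\mathbf{Harm}(\mathsf S,\mathsf T)\ \ge\ \frac{t^2}{4(t+b)},\qquad\text{where } t=(\tau-2\kappa)_+\ \ge\ \big(\sqrt{\varepsilon_\pi/2}-2\kappa\big)_+ .$$

*Both inequalities are attained in the limit $\kappa\to0$, for every $\tau\in(0,1]$ in the general case and every $\tau\in(0,1/4]$ in the human case.*

**Interpretation.** We have $\kappa\le\mathbf E\max_x g_C(x)$, which is tiny for free-form dialogue. Neglecting it, some test deteriorates by at least $\varepsilon_\pi/16$. Relative to humans, some test deteriorates by at least $\varepsilon_\pi/(1+4\sqrt{2\varepsilon_\pi})$, which for small energy is the energy itself. The bound contains no test-dependent terms and holds however poorly the coarsening is chosen.

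### 4.2 All Harmless Shifts

From now on there are $m$ contexts, with probabilities $\mu_c>0$. We equip $\mathbb R^m$ with the inner product $\langle y,y'\rangle_\mu=\sum_c\mu_cy_cy'_c$. For bounded $f$, we write $g(f)$ and $\Delta(f)$ for the vectors with entries $g_c(f)$ and $\Delta_c(f)$.

**Definition 4.1.** A *guidance matrix* is an $m\times m$ matrix $A$, not necessarily symmetric, with $A\mathbf 1=0$ and $\langle y,Ay\rangle_\mu\ge0$ for all $y$.

**Definition 4.2.** Human dialogue is *long-tailed* if $\mathcal D$ can be partitioned into nonempty finite blocks $\mathcal D_1,\mathcal D_2,\dots$ with the following property. For each $k\ge1$, there are functions $u_{k,1},\dots,u_{k,m}$ supported on $\mathcal D_{k+1}$ such that

$$g_{c'}(u_{k,c})=1\{c=c'\}\qquad\text{and}\qquad\sum_c\|u_{k,c}\|_\infty\,\max_{x\in\mathcal D_k}g_c(x)\le\frac1{4m}.$$

It helps to think of the blocks as dialogue lengths. The condition says that any single dialogue has little mass compared with the context-dependent mass at the next length. Appendix A verifies it in two basic models.

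**Theorem 4.2.** *Suppose human dialogue is long-tailed. The shift from $\mathsf S$ to $\mathsf T$ is harmless if and only if, for some guidance matrix $A$,*

$$p_c=q_c+\sum_{c'}A_{cc'}\,g_{c'}\qquad\text{for all }c. \tag{2}$$

*Even without long tails, Eq. (2) implies $\bar p=\bar q$ and*

$$\mathbf{TD}_{\mathsf S}(B)-\mathbf{TD}_{\mathsf T}(B)=2\,\langle g(B),A\,g(B)\rangle_\mu\qquad\text{for all }B\subseteq\mathcal D. \tag{3}$$

**Interpretation.** Environments have infinitely many degrees of freedom, but harmless shifts have at most $(m-1)^2$. For long-tailed dialogue, we note three consequences.

1. Zero energy is necessary for a shift to be harmless. Any decoding rule that removes a human dialogue from the support altogether therefore loses to humans on some test.
2. Zero energy is not sufficient, since reversing a strictly helpful shift also gives zero energy.
3. A harmless shift ties on every uninformative test. Beating humans, as we defined it, is thus the most that a generator can achieve.

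Some assumption on the tail is needed. Take one context and two dialogues with probabilities $a\in(1/2,1)$ and $1-a$. Always producing the first dialogue is harmless, yet it has positive energy. Still, an approximate version of the theorem holds without long tails, including when $\mathcal D$ is finite.

**Theorem 4.3.** *Let $L$ be a linear map from $\mathbb R^m$ to bounded functions, with $g(Ly)=y$ and $\|Ly\|_\infty\le\Lambda\|y\|_\mu$. Let $\beta>0$ satisfy $\beta\ge2\,\mathbf{Harm}(\mathsf S,\mathsf T)+\kappa$. Then some guidance matrix $A$ satisfies*

$$\|\Delta(f)-A\,g(f)\|_\mu\le33\,\Lambda^2\sqrt\beta\qquad\text{for all }f:\mathcal D\to[-1,1].$$

*The exponent of $\beta$ cannot be improved.*

Such an $L$ exists whenever the $g_c$ are linearly independent.

## 5 Outperforming Humans

### 5.1 The Exact Gain

By Theorem 4.2, the only obstacle to improving on humans is that the probabilities in Eq. (2) must stay nonnegative. We now measure this obstacle. Define the *free gain* on a test by

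$$\mathbf{FG}(h)=\sup\big\{\mathbf{TD}_{\mathsf H}(h)-\mathbf{TD}_{\mathsf T}(h)\ :\ \mathbf{Harm}(\mathsf H,\mathsf T)=0\big\}.$$

**Definition 5.1.** A *distance estimator* for $h$ is a family of bounded functions $\psi_c:\mathcal D\to[0,\infty)$ such that

$$g_{c'}(\psi_c)=\rho_h(c,c')+\|z_c-z_{c'}\|^2+\phi_c-\phi_{c'}+\delta_c\qquad\text{for all }c,c',$$

for some points $z_c$ in a Euclidean space and some real numbers $\phi_c,\delta_c$. Its *bias* is $\sum_c\mu_c\delta_c$.

In words, $\psi_c$ reads one human dialogue and estimates the squared distance from $c$ to the true context, up to a potential difference. The distance must include the one defined by $h$, and the estimate may never be negative.

**Theorem 5.1.** *If human dialogue is long-tailed, then for every test $h$, the free gain $\mathbf{FG}(h)$ is attained and equals the infimum of the biases of distance estimators for $h$.*

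There is also a geometric criterion. Let $K\subseteq\mathbb R_+^m$ be the closed convex cone generated by the likelihood vectors $v_x=(g_1(x),\dots,g_m(x))$.

**Theorem 5.2.** *If human dialogue is long-tailed and $m\ge2$, exactly one of the following holds.*

1. *Some environment beats humans.*
2. *There are Euclidean points $z_c$, not all equal, and real numbers $\phi_c$ such that, for every $c$,*

$$\big(\|z_c-z_{c'}\|^2+\phi_c-\phi_{c'}\big)_{c'=1}^m\in K.$$

*If the second holds with affinely independent points, then $\mathbf{FG}(h)=0$ for every $h$.*

**Example (Two Contexts).** With long tails and $m=2$, the harmless shifts from $\mathsf H$ have the form $\mu_1\Delta_1=-\mu_2\Delta_2=\theta(g_1-g_2)$ with $\theta\ge0$. Let $r_1=\inf_x g_1(x)/g_2(x)$ and $r_2=\inf_xg_2(x)/g_1(x)$, each taken where the denominator is positive. Choosing the largest feasible $\theta$ in Eq. (3) gives

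$$\mathbf{FG}(h)=2\rho_h(1,2)\,\min_{c}\frac{\mu_cr_c}{1-r_c}. \tag{4}$$

So humans can be beaten exactly when the likelihood ratio is bounded away from zero and infinity.

**Example (Three Contexts).** In context $c\in\mathbb Z_3$, a speaker names $c+1$ with probability $a\in(0,1)$ and names $c-1$ otherwise. Add independent wording as in Appendix A. Up to scale there are three likelihood vectors, and only one of them vanishes at $c$. The $c$-th vector in Theorem 5.2 must therefore have entries $\lambda_c(1-a)$ at $c+1$ and $\lambda_ca$ at $c-1$, for some $\lambda_c\ge0$. Summing around the cycle in both directions gives

$$(1-a)\sum_c\lambda_c=\sum_c\|z_c-z_{c+1}\|^2=a\sum_c\lambda_c .$$

Hence these humans can be beaten whenever $a\ne1/2$. At $a=1/2$, an equilateral triangle shows that every free gain is zero. The answer thus depends on more than which dialogues are possible.

A single revealing dialogue for each context limits the gain, however rare that dialogue is.

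**Theorem 5.3.** *Suppose human dialogue is long-tailed and $\eta<1/2$. If every context $c$ has a dialogue $x_c$ with $\Pr(C=c\mid D=x_c)\ge1-\eta$, then $\mathbf{FG}(h)\le\eta/(1-2\eta)$ for every $h$.*

This is sharp to first order in $\eta$. For one noisy answer, as in Section 3.3, Eq. (4) gives a free gain of $\eta(1-2\eta)$ on the test that reads the answer.

### 5.2 Application to *GuessWhat?!*

We return to Eq. (1), now allowing arbitrary adaptive questions.

**Theorem 5.4.** *Fix an image and a limit of $n\ge1$ questions.*

1. *Suppose each answer is determined by the object and the dialogue so far, and $g_c(x)<1/2$ for all $c,x$. Then every environment that is no worse than humans on all tests ties with them on all tests.*
2. *Suppose each of the two answers always has probability at least $\eta>0$. Then*
$$p_c=\frac{g_c-\eta^n\bar g}{1-\eta^n}$$
*beats humans. This environment can be realized by changing only the answer-player.*
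3. *Suppose $\mathsf S$ and $\mathsf T$ share an answer-player. Then $\tau$ in Theorem 4.1 equals the expected total variation distance between $p_C$ and $q_C$. If human dialogue is long-tailed and $\mathsf S\ne\mathsf T$, each environment is strictly better than the other on some test.*

The first two parts need no long tails. The third covers the learning problem of Sicilia and Alikhani (2022), in which only the question-player is trained. With long-tailed dialogue and a human answer-player, a learned question-player is at least as good as a human on every test only if it reproduces the human dialogue distribution exactly.

## 6 Conclusion

A generator can be closer to human references than humans are, on every informative test at once. For long-tailed dialogue, linear guidance is the only way to achieve this, energy cannot detect it, and Theorem 5.1 gives the exact gain. The theory also suggests a remedy. If tests see the entire context, Theorem 4.2 applies with $m=1$, where the only guidance matrix is zero. Exact imitation is then the only way to match humans on all tests.

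Our results concern population quantities. The exact characterizations assume finitely many contexts, and we do not resolve the case of infinitely many beyond Theorem 4.1.

## A Long-Tailed Dialogue Models

**Content with Free Wording.** Let a dialogue consist of a content and an independent wording. The content lies in a finite set, and its $m$ conditional distributions are linearly independent. There are then functions $u_c$ of the content with $g_{c'}(u_c)=1\{c=c'\}$.

For the wording, choose $k\ge1$ with probability $2^{-k}$ and draw $n_0+k$ fair bits. Let $\mathcal D_k$ be the dialogues with that value of $k$, and put $u_{k,c}=2^{k+1}u_c1_{\mathcal D_{k+1}}$. Each dialogue in $\mathcal D_k$ has probability at most $2^{-n_0-2k}$. The sum in Definition 4.2 is therefore at most $2^{-n_0}\sum_c\|u_c\|_\infty$, which is small enough for large $n_0$.

**Context-Dependent Words.** In context $c$, draw words independently from a distribution on a finite vocabulary. Suppose these $m$ distributions are distinct and give no word a probability above $\theta<1$. Independently, let the length be $n_0+k$ with probability $w_k=(1-r)r^{k-1}$, where $0<r<1$. Take the lengths as blocks.

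For large $n_0$, the law of large numbers gives a guesser $\hat c$ that is correct with probability at least $3/4$ in every context and at every allowed length. Let $R$ be its confusion matrix on $\mathcal D_{k+1}$, with rows indexed by the true context. In the maximum absolute row-sum norm, $\|R-I\|\le1/2$, so $\|R^{-1}\|\le2$. Put

$$u_{k,c}(x)=1_{\mathcal D_{k+1}}(x)\,(R^{-1})_{\hat c(x),c}/w_{k+1}.$$

Then $g_{c'}(u_{k,c})=1\{c=c'\}$. The sum in Definition 4.2 is at most $2m\theta^{n_0}/r$, which is again small enough for large $n_0$.

## B Proofs

### B.1 Reduction to Binary Tests

**Lemma B.1.** *In every environment, $\mathbf{TD}(h)=\mathbf E\int_0^1\mathbf{TD}(B_{U,t})\,dt$. For $B\subseteq\mathcal D$ and $s=2\cdot1_B-1$,*

$$\mathbf{TD}_{\mathsf S}(B)-\mathbf{TD}_{\mathsf T}(B)=\mathbf E\big[(2g_C(B)-1)\Delta_C(B)\big]=\tfrac12\mathbf E\big[g_C(s)\Delta_C(s)\big]. \tag{5}$$

*Proof.* For $a,a'\in[0,1]$, we have $|a-a'|=\int_0^1|1\{a>t\}-1\{a'>t\}|\,dt$. Fubini's theorem and the independence of $U$ give the first claim. For the second, use $\mathbf{TD}_{\mathsf T}(B)=\mathbf E[g_C(B)+p_C(B)-2g_C(B)p_C(B)]$ and $\Delta_c(1)=0$. ∎

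### B.2 Proof of Theorem 4.1

Let $B=\{x:\bar p(x)>\bar q(x)\}$, so that $\bar p(B)-\bar q(B)=\tau$. We first check that $\mathbf{TD}_{\mathsf S}(B)-\mathbf{TD}_{\mathsf T}(B)\le b$. This is trivial for $b=1$. When $\mathsf S=\mathsf H$, it follows from Eq. (5), because for $a,a'\in[0,1]$,

$$(2a-1)(a'-a)\le\max\{(2a-1)(1-a),\ (1-2a)a\}\le1/8.$$

Form a random set $B_r$ by keeping each element of $B$ independently with probability $r$. Two distinct elements are both kept with probability $r^2$, and a repeated element is kept with probability $r$. Hence

$$\mathbf E\,\mathbf{TD}_{\mathsf T}(B_r)=r^2\,\mathbf{TD}_{\mathsf T}(B)+r(1-r)\big[\bar g(B)+\bar p(B)-2\Pr(D=\hat D\in B)\big].$$

Subtracting the same identity for $\mathsf S$ gives

$$\mathbf{Harm}(\mathsf S,\mathsf T)\ge r(1-r)(\tau-2\kappa)-r^2b.$$

The choice $r=t/(2(t+b))$ proves the first inequality.

Among the differences $\bar p(\pi^{-1}(j))-\bar q(\pi^{-1}(j))$, the positive ones sum to at most $\tau$. The same holds for the absolute values of the negative ones. So $\varepsilon_\pi\le2\tau^2$, which proves the second inequality.

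**Sharpness.** Let $C\in\{\pm1\}$. A dialogue consists of a sign $\sigma$ and an independent uniform label in $[N]$, so $\kappa\le1/N$. We use two constructions.

- For $b=1$, let $\Pr(C=1)=(1+\tau)/2$. Humans and $\mathsf T$ output $\sigma=C$, while $\mathsf S$ outputs $\sigma=-C$.
- For $b=1/8$, let $\Pr(C=1)=1/2+2\tau$. Humans output $\sigma=C$ with probability $3/4$, $\mathsf S=\mathsf H$, and $\mathsf T$ always outputs $\sigma=C$.

In both, the marginals are at distance $\tau$, and coarsening to the sign gives $\varepsilon_\pi=2\tau^2$. On the test $\{\sigma=1\}$, the target gains exactly $b$.

Given any $s:\mathcal D\to\{\pm1\}$, its average over the label has the form $u+v\sigma$ with $|u|+|v|\le1$. By Eq. (5), the corresponding test deteriorates by at most

$$|uv|\tau-v^2b\le|v|(1-|v|)\tau-v^2b\le\frac{\tau^2}{4(\tau+b)}.$$

By Lemma B.1, this bounds the harm. Now let $N\to\infty$. ∎

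### B.3 Exact Rounding in a Long Tail

**Lemma B.2.** *Suppose human dialogue is long-tailed and $\|f\|_\infty\le1/2$. There is a random function $s:\mathcal D\to\{\pm1\}$ with $\mathbf Es(x)=f(x)$ for all $x$, and with $g(s)=g(f)$ almost surely.*

*Proof.* We first round on a single block. Given $F\in[-1,1]^{\mathcal D_k}$, extended by zero, consider the polytope

$$\{F'\in[-1,1]^{\mathcal D_k}:g(F')=g(F)\}.$$

It is cut from the cube by $m$ equations, so each vertex has at most $m$ coordinates in $(-1,1)$. Choose a random vertex with mean $F$. Then round its fractional coordinates to $\pm1$ without changing their means. The result $s_k$ has mean $F$. The error $e_k=g(s_k)-g(F)$ has mean zero and satisfies

$$|e_{k,c}|\le2m\max_{x\in\mathcal D_k}g_c(x). \tag{6}$$

We now pass each error on to the next block. Apply the step above successively to

$$F_1=f1_{\mathcal D_1},\qquad F_{k+1}=f1_{\mathcal D_{k+1}}-\sum_ce_{k,c}\,u_{k,c}.$$

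By Eq. (6) and Definition 4.2, $\|F_{k+1}\|_\infty\le1$, so the construction can always continue. Let $s$ equal $s_k$ on $\mathcal D_k$. Since $\mathbf Ee_k=0$, we have $\mathbf Es=f$.

With $e_0=0$, the construction gives $g(s_k)=g(f1_{\mathcal D_k})+e_k-e_{k-1}$. The errors telescope. Finally, $e_k\to0$ by Eq. (6), because each $g_c$ is summable. ∎

### B.4 Proof of Theorem 4.2

Suppose the shift is harmless, and put $Q(f)=\langle g(f),\Delta(f)\rangle_\mu$. By Eq. (5), $Q(s)\ge0$ for every sign function $s$. For $\|f\|_\infty\le1/2$, take $s$ from Lemma B.2. Since $g(s)$ is not random,

$$0\le\mathbf EQ(s)=\langle g(f),\mathbf E\Delta(s)\rangle_\mu=Q(f).$$

By homogeneity, $Q\ge0$ on all bounded functions.

Next, suppose $g(f_0)=0$. For every bounded $f$ and every real $t$,

$$0\le Q(f+tf_0)=Q(f)+t\,\langle g(f),\Delta(f_0)\rangle_\mu.$$

So the last inner product vanishes. The map $f\mapsto g(f)$ is onto $\mathbb R^m$ by Definition 4.2, and hence $\Delta(f_0)=0$.

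It follows that $\Delta(f)=A\,g(f)$ for some matrix $A$, which is Eq. (2). Nonnegativity of $Q$ gives $\langle y,Ay\rangle_\mu\ge0$, and taking $f=1$ gives $A\mathbf1=0$.

Conversely, let $A$ be a guidance matrix. The expression

$$\langle y+t\mathbf1,A(y+t\mathbf1)\rangle_\mu=\langle y,Ay\rangle_\mu+t\langle\mathbf1,Ay\rangle_\mu$$

is nonnegative for all $t$. So $\langle\mathbf1,Ay\rangle_\mu=0$ for all $y$. Under Eq. (2), this says that $\bar p=\bar q$, and it turns Eq. (5) into Eq. (3). The shift is then harmless by Lemma B.1. ∎

### B.5 Proof of Theorem 4.3

Note that $\|g(f)\|_\mu\le\|f\|_\infty$ and $\|\Delta(f)\|_\mu\le2\|f\|_\infty$. In particular, $\Lambda\ge1$. If $\beta>1$, then $A=0$ works, so assume $\beta\le1$.

Round $f:\mathcal D\to[-1,1]$ to independent signs with means $f(x)$. With $Q$ as above,

$$-2\,\mathbf{Harm}\le\mathbf EQ(s)=Q(f)+\sum_x(1-f(x)^2)\sum_c\mu_cg_c(x)\Delta_c(x)\le Q(f)+\kappa.$$

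Thus $Q(f)\ge-\beta\|f\|_\infty^2$ for all bounded $f$.

Suppose $g(f_0)=0$, $\|f_0\|_\infty\le1$ and $\Delta(f_0)\ne0$. Put $t=\sqrt\beta/\Lambda$ and $y=-t\Delta(f_0)/\|\Delta(f_0)\|_\mu$. Then $\|f_0+Ly\|_\infty\le2$, so

$$-4\beta\le Q(f_0+Ly)\le-t\|\Delta(f_0)\|_\mu+2\Lambda t^2.$$

This gives $\|\Delta(f_0)\|_\mu\le6\Lambda\sqrt\beta$.

Define $A_0y=\Delta(Ly)$. For $\|f\|_\infty\le1$, the function $f-Lg(f)$ lies in the kernel of $g$ and has norm at most $2\Lambda$. Therefore

$$\|\Delta(f)-A_0\,g(f)\|_\mu\le12\Lambda^2\sqrt\beta. \tag{7}$$

It remains to move $A_0$ to a guidance matrix. We use three estimates.

- Eq. (7) with $f=1$ gives $\|A_0\mathbf1\|_\mu\le12\Lambda^2\sqrt\beta$.
- Theorem 4.1 gives $\tau\le2\kappa+\sqrt{8\,\mathbf{Harm}}\le4\sqrt\beta$. So $|\langle\mathbf1,A_0y\rangle_\mu|\le2\tau\|Ly\|_\infty\le8\Lambda\sqrt\beta\,\|y\|_\mu$.
- We have $\langle y,A_0y\rangle_\mu=Q(Ly)\ge-\beta\Lambda^2\|y\|_\mu^2$.

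Let $P$ be the $\mu$-orthogonal projection onto the complement of $\mathbf1$. By the third estimate, $A=P(A_0+\beta\Lambda^2I)P$ is a guidance matrix. Since $A_0-PA_0P=A_0(I-P)+(I-P)A_0P$, the first two give $\|A-A_0\|\le21\Lambda^2\sqrt\beta$ in operator norm. Combining this with Eq. (7) proves the bound.

For the exponent, use the second construction in B.2 with $N\ge\tau^{-2}$, and let $\tau\to0$. There $\Lambda$ stays bounded and we may take $\beta=5\tau^2$. Every guidance matrix satisfies $\langle\mathbf1,\Delta(\sigma)-Ag(\sigma)\rangle_\mu=2\tau$, so the error is at least $2\sqrt{\beta/5}$. ∎

### B.6 Matrix Form of the Problem

In B.6–B.9, human dialogue is long-tailed and $\mathsf S=\mathsf H$. Let $\mathcal M$ be the space of $m\times m$ matrices with zero row and column sums, with the entrywise inner product $\langle\cdot,\cdot\rangle$. With $J=I-\mathbf1\mathbf1^\top/m$, the orthogonal projection onto $\mathcal M$ is $X\mapsto JXJ$. Its kernel consists of the matrices $(a_c+b_{c'})_{c,c'}$. Let $\mathcal P$ be the cone of symmetric positive semidefinite matrices in $\mathcal M$.

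For $M\in\mathcal M$, define $p$ by

$$\mu_cp_c(x)=\mu_cg_c(x)+(Mv_x)_c. \tag{8}$$

Each $p_c$ sums to one. Let $\mathcal F$ be the set of $M$ for which Eq. (8) is nonnegative for all $c$ and $x$. This set is closed and convex, and it contains $0$. It is also bounded, since $M_{cc'}=\mu_c(p_c-g_c)(u_{1,c'})$.

Set $M=\operatorname{diag}(\mu)A$ in Theorem 4.2. The harmless shifts from $\mathsf H$ then correspond exactly to those $M\in\mathcal F$ with $\langle M,G\rangle\ge0$ for all $G\in\mathcal P$. By Eq. (3) and Lemma B.1, the gain on $h$ is $\langle M,G_h\rangle$, where

$$G_h=2\,\mathbf E\int_0^1J\,g(B_{U,t})\,g(B_{U,t})^\top J\,dt\in\mathcal P.$$

For $G\in\mathcal P$, put $d_G(c,c')=\tfrac12(G_{cc}+G_{c'c'})-G_{cc'}$. This is linear in $G$, and $d_{G_h}=\rho_h$. The members of $\mathcal P$ are exactly the matrices $G_{cc'}=2z_c\cdot z_{c'}$ with $\sum_cz_c=0$, and for these $d_G(c,c')=\|z_c-z_{c'}\|^2$.

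**Lemma B.3.** *For $G\in\mathcal P$, a matrix $Y$ satisfies $JYJ=-G$ if and only if there is a vector $\phi$ with*

$$Y_{cc'}=d_G(c,c')+\phi_c-\phi_{c'}+Y_{cc}\qquad\text{for all }c,c'.$$

*Proof.* We have $Jd_GJ=-G$. So $JYJ=-G$ exactly when $Y_{cc'}=d_G(c,c')+a_c+b_{c'}$ for some vectors $a,b$. The diagonal then gives $a_c=Y_{cc}-b_c$, and we take $\phi=-b$. ∎

### B.7 Proof of Theorem 5.1

The harmless members of $\mathcal F$ form a nonempty compact set, so the free gain is attained.

**Upper bound.** Take a distance estimator and put $Y_{cc'}=g_{c'}(\psi_c)$, so that $Y_{cc}=\delta_c$. By Lemma B.3, $JYJ=-(G_h+G)$ for some $G\in\mathcal P$. For every harmless $M$,

$$0\le\sum_c\mu_cp_c(\psi_c)=\sum_c\mu_c\delta_c+\langle M,Y\rangle\le\sum_c\mu_c\delta_c-\langle M,G_h\rangle.$$

So $\mathbf{FG}(h)$ is at most the bias.

**Lower bound.** The minimax theorem (Sion, 1958) permits exchanging the supremum and infimum of a continuous bi-affine function on two convex sets, one of which is compact. Also, $\inf_{G\in\mathcal P}\langle M,G\rangle$ is $0$ for harmless $M\in\mathcal F$ and $-\infty$ for the others. Hence

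$$\mathbf{FG}(h)=\max_{M\in\mathcal F}\inf_{G\in\mathcal P}\langle M,G_h+G\rangle=\inf_{G\in\mathcal P}\max_{M\in\mathcal F}\langle M,G_h+G\rangle.$$

Given $\epsilon>0$, fix $G$ for which the last maximum is less than $\mathbf{FG}(h)+\epsilon$.

Let $\mathcal F_k\subseteq\mathcal M$ be the polyhedron obtained by requiring Eq. (8) to be nonnegative only on the first $k$ blocks. These closed convex sets contain $0$ and decrease to $\mathcal F$. They are eventually bounded. Otherwise each would meet a fixed sphere about $0$ that strictly encloses $\mathcal F$, and by compactness so would $\mathcal F$. A second use of compactness gives a $k$ with

$$\max_{M\in\mathcal F_k}\langle M,G_h+G\rangle<\mathbf{FG}(h)+\epsilon.$$

The left side is a finite linear program. Its dual supplies multipliers $\psi_c(x)\ge0$, supported on the first $k$ blocks. With $Y_{cc'}=g_{c'}(\psi_c)$, they satisfy

$$JYJ=-(G_h+G),\qquad\sum_c\mu_cY_{cc}<\mathbf{FG}(h)+\epsilon.$$

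By Lemma B.3, $\psi$ is a distance estimator for $h$ with bias less than $\mathbf{FG}(h)+\epsilon$. ∎

### B.8 Proof of Theorem 5.2

**The alternatives exclude each other.** Suppose the second holds. Translate the points so that $\sum_cz_c=0$, and let $Y$ be the matrix whose rows are the stated vectors. Every $M\in\mathcal F$ satisfies $\mu_cy_c+(My)_c\ge0$ for all $y\in K$. Apply this to row $c$ of $Y$ and sum over $c$. Since $Y_{cc}=0$, Lemma B.3 gives

$$0\le\langle M,Y\rangle=-2\sum_j(z^j)^\top Mz^j,$$

where $z^j\in\mathbb R^m$ lists the $j$-th coordinates of the points. If $M$ is harmless, every summand is nonnegative, so every summand is zero.

Some $z^j$ is nonconstant. Lemma B.2 and the surjectivity of $g$ give a set $B$ with $2g(B)-\mathbf1=tz^j$ for a small $t>0$. This test is informative, and its gain is zero by Eq. (3). So no environment beats humans.

If the points are affinely independent, then $\mathbf1$ and the $z^j$ span $\mathbb R^m$. All of them lie in the kernel of the positive semidefinite matrix $M+M^\top$. That matrix is therefore zero, and every gain vanishes.

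**One alternative holds.** Let $K_c=\{y\in K:y_c=0,\ \mathbf1^\top y=1\}$, and let $\mathbf e_c$ be the standard basis vectors. Consider the compact subset of $\mathcal M$ given by

$$\mathcal X=\{J\mathbf e_cy^\top J:\ c\in[m],\ y\in K_c\}\ \cup\ \{G\in\mathcal P:\operatorname{tr}G=1\}.$$

Suppose first that $0\in\operatorname{conv}\mathcal X$. Then $JYJ=-G$, where $G\in\mathcal P$, the matrix $Y$ has zero diagonal and rows in $K$, and $Y$ and $G$ are not both zero. Lemma B.3 puts $Y$ in the form required by the second alternative. If the points were all equal, then $G=0$, and $Y$ would be both antisymmetric and nonnegative. This would force $Y=0$, which is excluded.

Suppose instead that $0\notin\operatorname{conv}\mathcal X$. Strict separation gives $M\in\mathcal M$ with $\langle M,X\rangle>0$ for all $X\in\mathcal X$. Thus $y^\top My>0$ for every nonconstant $y$, and $(My)_c>0$ for $y\in K_c$.

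For each $c$, the set $\{y\in K:\mathbf1^\top y=1,\ (My)_c\le0\}$ is compact and misses $K_c$. So $y_c$ is bounded away from zero on it. It follows that $tM\in\mathcal F$ for small $t>0$. The resulting shift is harmless and gains strictly on every $B$ with $g(B)$ nonconstant. By Lemma B.1, it beats humans. ∎

### B.9 Proof of Theorem 5.3

Let $M\in\mathcal F$ be harmless and put $N=M\operatorname{diag}(\mu)^{-1}$. The columns of $N$ sum to zero and its diagonal is nonnegative. By Eq. (8), $I+N$ maps $(\mu_cg_c(x))_c$ to $(\mu_cp_c(x))_c$ for every $x$.

Let column $c$ of $R$ be the posterior distribution of the context given $x_c$. Then $(I+N)R$ is nonnegative with unit column sums. In the maximum absolute column-sum norm, $\|R-I\|\le2\eta$. Therefore

$$1+\|N\|=\|I+N\|\le\|(I+N)R\|\,\|R^{-1}\|\le\frac1{1-2\eta},$$

where the equality uses the nonnegative diagonal of $N$.

The laws of $(C,D)$ and $(C,\hat D)$ are thus within $\|N\|/2\le\eta/(1-2\eta)$ in total variation. The two test divergences are expectations of the same $[0,1]$-valued function under these laws, which proves the bound. ∎

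### B.10 Proof of Theorem 5.4

**Part 1.** Put $a(x)=\max_cg_c(x)<1/2$. By Eq. (1), each $g_c(x)$ is either $0$ or $a(x)$. Let the shift from $\mathsf H$ to $\mathsf T$ be harmless, and write

$$\Gamma(B)=\mathbf{TD}_{\mathsf H}(B)-\mathbf{TD}_{\mathsf T}(B)\ge0,\qquad o(x)=\sum_{c:\,g_c(x)=0}\mu_cp_c(x).$$

Eq. (5) gives

$$0\le\Gamma(\{x\})=-(1-2a(x))\big(\bar p(x)-\bar g(x)\big)-2a(x)\,o(x).$$

Hence $\bar p\le\bar g$ everywhere, so $\bar p=\bar g$. The same display then gives $\Gamma(\{x\})=0$ for all $x$.

We can write $\Gamma(B)=\sum_{x\in B,\,x'\notin B}w(x,x')$, with the symmetric and absolutely summable weights

$$w(x,x')=-\sum_c\mu_c\big[g_c(x)\Delta_c(x')+g_c(x')\Delta_c(x)\big].$$

For $x\ne x'$, we get $0\le\Gamma(\{x,x'\})=-2w(x,x')$. So the off-diagonal weights are nonpositive. Their row sums $\Gamma(\{x\})$ are zero, so they all vanish. Hence $\Gamma\equiv0$, and Lemma B.1 extends the tie to all tests.

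**Part 2.** Put $\omega=\eta^n$ and $\bar\alpha=\sum_c\mu_c\alpha_c$. On every partial dialogue with at most $n$ questions, $\alpha_c\ge\omega\ge\omega\bar\alpha$. So

$$\alpha'_c=\frac{\alpha_c-\omega\bar\alpha}{1-\omega}$$

is nonnegative. It equals one on the empty dialogue. Like each $\alpha_c$, its values on the two possible answers to a new question sum to its value before that question. Its successive ratios therefore define an answer-player, who may act arbitrarily where $\alpha'_c=0$. The resulting environment is $\nu\alpha'_c=p_c$.

This shift has the form of Eq. (2), with $A=\frac{\omega}{1-\omega}(I-\mathbf1\mu^\top)$. By Eq. (3), the gain on $B$ is $\frac{2\omega}{1-\omega}\operatorname{Var}(g_C(B))$. So the environment beats humans.

**Part 3.** Write $p_c=\nu_{\mathsf T}\alpha_c$ and $q_c=\nu_{\mathsf S}\alpha_c$, where $\alpha$ now describes the shared answer-player. For every $x$,

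$$\sum_c\mu_c|p_c(x)-q_c(x)|=|\nu_{\mathsf T}(x)-\nu_{\mathsf S}(x)|\,\bar\alpha(x)=|\bar p(x)-\bar q(x)|.$$

Summing over $x$ proves the claim about $\tau$. In particular, $\mathsf S\ne\mathsf T$ implies $\bar p\ne\bar q$. By Theorem 4.2, the shift is then harmless in neither direction. ∎
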